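# Weak changes in the mean of contracting CHARN models: when can a trend hide them?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contracting CHARN series with weak changes in its intercept is observed after an unknown trend has been added. We determine when the changes remain detectable at the rate $n^{-1/2}$. Three families of piecewise smooth models are treated: bounded noise, constant volatility with a positive sub-Gaussian noise density, and Gaussian noise with a bounded volatility that has a strict nondegenerate minimum. Call a model *neutral* if, along a common shift of all the lags, its autoregression function has a constant derivative and its volatility has derivative zero. In a neutral model with finite Fisher information, a vanishing smooth trend hides every change of order $n^{-1/2}$. In every non-neutral model, well-separated weak changes can be detected, counted and located at the same rates as without a trend. This holds uniformly over all trends whose local oscillation is below a positive model-dependent constant, with no smoothness at all. For a class of Gaussian threshold and exponential autoregressions, every bounded trend is allowed. The main step is to prove that the intercept moves a complex zero of the stationary moment generating function if and only if the model is not neutral.

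**Running headline.** Weak changes under a rough trend

## 1 Introduction

This paper concerns weak changes in the mean of conditional heteroscedastic autoregressive nonlinear (CHARN) models, that is, changes of order $n^{-1/2}$ in their intercept. Ngatchou-Wandji and Ltaifa (2021) derived a locally optimal test for them at given locations, and Salman, Ngatchou-Wandji and Khraibani (2024) continued that study. The theory is built for piecewise stationary series. The flood records analysed in the first paper have a trend, so its authors subtract a five-point moving average and search the residuals. Removing a trend before looking for small changes is also standard in the search for precursors of critical transitions (Scheffer et al., 2009).

This raises a question that comes before the choice of a test: can a weak change in the mean be told apart from an unknown trend at all? In a linear autoregression it cannot, because changing the intercept only adds a small deterministic sequence to the data.

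Change-point analysis goes back to Page (1954). Without a trend, a jump of size $\delta$ between long segments can be detected when $n\delta^2$ is large, and located within $O(\delta^{-2})$ observations (Verzelen et al., 2023). Jumps in a smooth trend are studied by Müller (1992) and by Wu and Zhou (2019), whose method reaches sizes of order $n^{-1/3}$ up to a logarithm. Romano et al. (2022) model the trend as a random walk. Dette, Wu and Zhou (2015) and Mies (2023) test other characteristics of a series whose mean varies. They estimate that mean locally, which requires some regularity. With Gaussian errors, even the variance cannot be estimated at the parametric rate once the Hölder exponent of the mean is below $1/4$ (Wang et al., 2008).

We answer the question for the three families of contracting models listed in Section 2. The only obstruction is the first-order translation symmetry that we call neutrality. Without this symmetry, the rates $n^{-1/2}$ and $\delta^{-2}$ survive a trend with one free parameter per observation. Its local amplitude must be below a constant that depends on the model, but it need not tend to zero. For some standard Gaussian models that constant is infinite. With the symmetry, and finite Fisher information, no test has any power against $n^{-1/2}$ changes uniformly over even tiny smooth trends. We know of no earlier characterization of this kind.

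Our method does not estimate the trend. Adding a trend multiplies a moment generating function by an entire function, so it cannot remove any of its complex zeros. This principle is not new. It underlies blind deconvolution by zero sheets (Lane and Bates, 1987), and Xiao et al. (2026) use such zeros to obtain shift-invariant moments. Jin, Mackey and Syrgkanis (2025) obtain insensitivity of any finite order from cumulants. Our statistic adapts the cross-relation of Xu et al. (1995) and is scanned in the manner of Eichinger and Kirch (2018).

What has to be shown is that a change of *intercept* moves a zero at nonzero speed, although the stationary law has no formula and the noise may be Gaussian. This is our main result, Theorem 1. The treatment of large trends borrows from Yang and Lee (1952) the idea that two competing phases force zeros towards the real axis.

Section 2 gives the models, the assumptions and the procedure. Section 3 states the results, Section 4 discusses examples and limitations, and Section 5 contains the proofs.

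## 2 Testing CHARN models observed with a trend

### 2.1 The notation

For complex vectors we write $\langle\zeta,x\rangle=\sum_i\zeta_ix_i$, without conjugation. The Euclidean and $\ell^1$ norms are $|\cdot|$ and $|\cdot|_1$, and $\|\cdot\|_q$ is the $L^q$ norm of a random variable. We put $\mathbf 1=(1,\dots,1)$ and $\partial_{\mathbf 1}g=\sum_i\partial_ig$. For a probability law $G$, let $\widehat G(\zeta)=\int e^{\langle\zeta,x\rangle}dG(x)$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 The models and the assumptions

We observe $Y_1,\dots,Y_n$, where
$$Y_t=m_t+X_t,\qquad X_t=T(Z_{t-1})+\gamma_t+V(Z_{t-1})\varepsilon_t,\qquad Z_t=(X_t,\dots,X_{t-p+1}).\tag{1}$$
The sequence $(\gamma_t)_{t\in\mathbb Z}$ is bounded. Its change-points $t_1<\dots<t_k$ are the indices $2\le t\le n$ with $\gamma_t\ne\gamma_{t-1}$, and $\delta_j=\gamma_{t_j}-\gamma_{t_j-1}$. With $t_0=1$ and $t_{k+1}=n+1$, the intervals $[t_j,t_{j+1})$ are called segments.

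The trend belongs to
$$\mathcal M(K,\eta)=\{m:\ |m_t-m_s|\le\eta\text{ whenever }|t-s|<K\}.$$
For large $n$, this class contains every sequence $g(t/n)+u_t$ with $g$ a fixed continuous function and $|u_t|\le\eta/3$. Random trends in the class that are independent of the noise are covered by conditioning.

We make the following assumptions.

- $(A_1)$: The $\varepsilon_t$ are iid with a density $f$, mean $0$ and variance $1$, and $Ee^{c\varepsilon_0^2}<\infty$ for some $c>0$.
- $(A_2)$: $T$ and $V$ are Lipschitz, $\inf V>0$, and both are $C^2$ outside a closed Lebesgue-null set. There are functions $L_i\ge0$ and $\rho\in(0,1)$ such that, for all $z,z',e$,
$$|T(z)+eV(z)-T(z')-eV(z')|\le\sum_{i=1}^pL_i(e)|z_i-z_i'|,\qquad\sum_{i=1}^p\|L_i(\varepsilon_0)\|_2\le\rho.$$
- $(A_3)$: One of the following holds.
  - (a) $\varepsilon_0$ is bounded and $\sum_i\|L_i(\varepsilon_0)\|_\infty\le\rho$.
  - (b) $V$ is constant and $f>0$.
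  - (c) $\varepsilon_0$ is Gaussian, $V$ is bounded, and $V(z)-V(z^*)\ge c\min(1,|z-z^*|^2)$ for all $z$, for some point $z^*$ near which $T$ and $V$ are $C^2$.

The lower bounds also use

- $(A_4)$: $f$ is absolutely continuous and $\int_{f>0}(1+x^2)f'^2/f<\infty$.

Under $(A_1)$–$(A_3)$, the recursion has a unique causal solution bounded in $L^2$, and $V(Z_t)$ is bounded (Lemma 1). We let $B$ be a number such that $|T(0)|+\sup_t|\gamma_t|\le B$, $V(Z_t)\le B$ almost surely, and $Ee^{\varepsilon_0^2/B^2}\le2$.

Weak changes take place around a reference level $\gamma^*$. The model is **neutral** at $\gamma^*$ if, under the stationary law with intercept $\gamma^*$, there is a constant $\varrho$ such that
$$\partial_{\mathbf 1}T(Z_0)=\varrho\quad\text{and}\quad\partial_{\mathbf 1}V(Z_0)=0\quad\text{almost surely.}$$

**Remark 1.** In case (b) with $p=1$, the neutral models are exactly those with affine $T$. In case (c), no model is neutral.

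### 2.3 Detecting the changes and estimating their locations

Choose $\eta>0$ and an integer $K>p$. Let $W_t\in\mathbb R^K$ be the vector $(Y_t,\dots,Y_{t-K+1})$ with its average subtracted from each coordinate. For an interval $I$ of at least $2K$ indices, put $I^\circ=\{t\in I:t-K+1\in I\}$ and
$$M_I(\zeta)=\frac1{|I^\circ|}\sum_{t\in I^\circ}e^{\langle\zeta,W_t\rangle},\qquad\zeta\in\mathbb C^K.$$
Let $\|\cdot\|$ be the supremum norm on $\{\zeta:\max_i|\zeta_i|\le K\}$, and let $\mathcal G$ be the set of laws on $[-\eta,\eta]^K$. For $h<t\le n-h+1$, define
$$D_h(t)=\inf_{G,G'\in\mathcal G}\big\|M_{[t-h,t)}\widehat G-M_{[t,t+h)}\widehat{G'}\big\|.$$
This is a convex minimization, and it involves none of $T$, $V$, $f$, $\gamma^*$. Given a bandwidth $2K\le h\le n/2$ and a threshold $\vartheta>0$, we proceed as follows.

**S1 - Change detection.** Flag every $t$ with $D_h(t)>\vartheta/\sqrt h$. Reject the hypothesis of no change if some index is flagged.

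**S2 - Number of changes.** Put consecutive flagged indices in the same group when they are at most $2h$ apart. Let $\widehat k$ be the number of groups.

**S3 - Locations.** Let $u_0$ be the first index of the $j$th group, and $h_0=h$. While $h_i\ge4K$, put $h_{i+1}=\lceil h_i/2\rceil$ and let $u_{i+1}$ maximize $D_{h_{i+1}}(t)$ over $|t-u_i|<h_i$. The last $u_i$ is $\widehat t_j$.

## 3 The theoretical results

### 3.1 A rigidity result

Let $X^\gamma$ be the stationary solution with constant intercept $\gamma$, and put
$$M_\gamma(\zeta)=E\exp\langle\zeta,(X_1^\gamma,Z_0^\gamma)\rangle,\qquad\zeta\in\mathbb C^{p+1}.$$
The function $M=M_{\gamma^*}$ and the derivative $\dot M=\partial_\gamma M_\gamma|_{\gamma=\gamma^*}$ are entire. A point is a **moving zero** if the meromorphic function
$$R=\dot M/M$$
has no holomorphic extension to a neighbourhood of it.

**Theorem 1.** *Assume that $(A_1)$–$(A_3)$ hold. A moving zero exists if and only if the model is not neutral at $\gamma^*$.*

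**Proof.** See Appendix. ∎

Define
$$\eta_*=\sup\Big\{\frac{\pi}{2|\operatorname{Im}\zeta|_1}:\ \zeta\text{ is a moving zero}\Big\},\qquad\sup\emptyset=0.$$
By Theorem 1, $\eta_*>0$ exactly for the non-neutral models.

### 3.2 The non-neutral models

**Theorem 2.** *Assume that $(A_1)$–$(A_3)$ hold. Let $q\ge2$ and $m\in\mathcal M(K,\eta)$. There is an event $\Omega$ with $P(\Omega^c)\le C_1(n/h)\vartheta^{-q}$, where $C_1$ depends only on $p,\rho,B,q,K,\eta$, such that:*

*(i) On $\Omega$, every flagged index is at distance less than $h$ from a change-point.*

*Suppose also that $\eta<\eta_*$ and $K\ge K_0$, where $K_0$ depends on the model, $\gamma^*$ and $\eta$. Then there are a neighbourhood $\mathcal U$ of $\gamma^*$ and a constant $C_2$, independent of $n,h,\vartheta,m$ and of the change-points and their sizes, such that:*

*(ii) On $\Omega$, $t_j$ is flagged whenever its two adjacent segments have length at least $h$ and intercepts in $\mathcal U$, and $|\delta_j|\sqrt h\ge C_2\vartheta$.*

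*(iii) If all segments have length at least $4h$ and all change-points satisfy the conditions of (ii), then $\widehat k=k$ on $\Omega$. Moreover, for every $j$ and $x>0$,*
$$P\big(\Omega\cap\{|\widehat t_j-t_j|>x/\delta_j^2\}\big)\le C_2x^{-q/2}.$$

**Proof.** See Appendix. ∎

Parts (i) and (ii) allow strong changes elsewhere in the series, so they apply when the procedure is used for screening.

**Corollary 1.** *Assume that $(A_1)$–$(A_3)$ hold and that the model is not neutral at $\gamma^*$. Fix $0<\eta<\eta_*$, $K\ge K_0$ and $\alpha,\Delta\in(0,1)$. There are constants $\vartheta$ and $C$ such that, with $h=\lfloor\Delta n/4\rfloor$, the following hold for large $n$, uniformly over $m\in\mathcal M(K,\eta)$.*

*(i) If $\gamma_t\equiv\gamma^*$, then S1 rejects with probability at most $\alpha$.*

*(ii) Suppose that $\gamma_t=\gamma^*$ for $t\le0$ and $\gamma_t=\gamma^*+\beta_j/\sqrt n$ on the $j$th segment, with fixed $\beta_j$. If all segments have length at least $\Delta n$ and $|\beta_{j+1}-\beta_j|\ge C$ for all $j$, then $P(\widehat k=k)\ge1-\alpha$.*

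**Proof.** The ratio $n/h$ is bounded, so a constant $\vartheta$ gives $P(\Omega^c)\le\alpha$ in Theorem 2. The intercepts lie in $\mathcal U$ for large $n$. ∎

The next result removes the restriction on $\eta$. Put $\rho^\pm=\operatorname{ess\,sup}\sum_i(\partial_iT)^\pm$.

**Theorem 3.** *Assume that $(A_2)$ holds, that the noise is standard Gaussian, that $V$ is constant, and that $\rho^++\rho^-<1$. Suppose that $T(z)=\langle\phi,z\rangle+g(z_d)$ for some lag $d$, where $g$ is not affine and has an affine asymptote at each of $\pm\infty$. Then $\eta_*=\infty$ for every $\gamma^*$.*

**Proof.** See Appendix. ∎

**Remark 2.** In case (a), some restriction on $\eta$ is necessary for every method. Let $X$ and $X'$ be independent solutions, one with changes and one without. Both are bounded, and in $X+X'$ either term can be regarded as the trend.

### 3.3 The neutral models and the optimality of the rates

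Write $P_{\gamma,m}$ for the law of $(Y_1,\dots,Y_n)$.

**Theorem 4.** *Assume that $(A_1)$–$(A_4)$ hold.*

*(i) Suppose that the model is neutral at $\gamma^*$. Let $\beta$ be a step function on $[0,1]$, and let $\gamma_t=\gamma^*$ for $t\le0$ and $\gamma_t=\gamma^*+\beta(t/n)/\sqrt n$ for $1\le t\le n$. There are $C^\infty$ functions $g_n$, tending uniformly to $0$ together with each of their derivatives, such that for $m_t=g_n(t/n)$,*
$$\|P_{\gamma,m}-P_{\gamma^*,0}\|_{TV}\to0.$$

*(ii) In any model, if two intercept sequences agree for $t\le0$ and $\sum_{t=1}^n(\gamma_t-\gamma'_t)^2\to0$, then $\|P_{\gamma,0}-P_{\gamma',0}\|_{TV}\to0$.*

**Proof.** See Appendix. ∎

Thus, under $(A_1)$–$(A_4)$, a test with the properties in Corollary 1 exists for some $K$ and $\eta>0$ if and only if the model is not neutral. Part (ii) shows that the orders $n^{-1/2}$ and $\delta_j^{-2}$ cannot be improved, even when the model is known and there is no trend.

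## 4 Practical considerations

### 4.1 Examples

*Exponential and threshold autoregressions.* The function $T(x)=(0.5+0.2xe^{-50x^2})x$ appears in the simulations of Ngatchou-Wandji and Ltaifa (2021). It satisfies $0.48\le T'\le0.52$ and has the asymptote $x/2$. With Gaussian noise and constant volatility, Theorem 3 applies, so weak changes are detectable under every bounded trend. If the small exponential term is deleted, Theorem 4 applies instead. Theorem 3 also covers $T(x)=\phi_1\max(x,0)+\phi_2\min(x,0)$ with distinct $\phi_1,\phi_2\in[0,1)$.

*ARCH models.* Take $T=0$ and $V(x)=(\theta_1+\theta_2x^2)^{1/2}$ with $\theta_1,\theta_2>0$. If $\sqrt{\theta_2}\|\varepsilon_0\|_\infty<1$, this is a non-neutral model of type (a). With Gaussian noise, $\theta_2<1$ and $V$ capped at any level above $\sqrt{\theta_1}$, it is of type (c).

*A neutral nonlinear model.* For $T(z)=z_1/4+\tanh(z_1-z_2)/4$ and constant $V$, we have $\partial_{\mathbf 1}T=1/4$. So nonlinearity alone is not enough when $p\ge2$.

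### 4.2 Concluding remarks

A trend translates the series. Outside the neutral case, the intercept also deforms its law, and part of that deformation cannot be imitated by any trend of local amplitude below $\eta_*$.

Our results concern rates and not sharp constants. The constants $K_0$ and $C_2$ are not explicit and may be very large, and we make no claim about small samples. We do not claim that $\eta_*$ is the exact critical amplitude when it is finite. Heavy-tailed models, including uncapped Gaussian ARCH, and models outside $(A_3)$ are not covered.

## 5 Appendix: Proofs

Throughout, $r=\rho^{1/p}$. In statements about a stationary process, $X$ means $X^{\gamma^*}$, $\mathbf X=(X_1,Z_0)$ and $Z=Z_0$. The density of $Z$ is $\nu$, and a dot denotes a derivative in $\gamma$ at $\gamma^*$.

### 5.1 Preliminary lemmas

**Lemma 1.** *Assume that $(A_1)$–$(A_3)$ hold.*

*(i) The recursion in (1) has a unique causal solution bounded in $L^2$. The variables $V(Z_t)$ are bounded, $Z_t$ has a density, and $|X_t|\le C\sum_{j\ge0}r^j(1+|\varepsilon_{t-j}|)$. In particular, $\sup_tEe^{cX_t^2}<\infty$.*

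*(ii) Changing intercepts by bounded amounts at times $\le t-j$, or replacing $\varepsilon_{t-j}$ by an independent copy, changes $X_t$ by at most $Cr^j$ in $L^2$.*

*(iii) As $\gamma\ne\gamma'$ both tend to $\gamma^*$, the quotient $(X^\gamma_t-X_t^{\gamma'})/(\gamma-\gamma')$ converges in $L^2$ to the stationary solution of*
$$\dot X_t=1+\langle\nabla T(Z_{t-1})+\varepsilon_t\nabla V(Z_{t-1}),\dot Z_{t-1}\rangle.\tag{2}$$
*In cases (a) and (b), $|\dot X_t|\le1/(1-\rho)$.*

**Proof.** Suppose that two solutions share their intercept and noise at time $t$. Since $\varepsilon_t$ is independent of the past,
$$\|X_t-X'_t\|_2\le\rho\max_{1\le i\le p}\|X_{t-i}-X'_{t-i}\|_2.$$
Hence the iterates started from $0$ in the remote past converge in $L^2$, and uniqueness and (ii) follow.

In case (a) these iterates are uniformly bounded, and in the other cases $V$ is bounded. Taking expectations in $(A_2)$ shows that $T$ has Lipschitz coefficients $EL_i(\varepsilon_0)$, with sum at most $\rho$. Therefore $|X_t|\le\rho\max_i|X_{t-i}|+C(1+|\varepsilon_t|)$, which gives the bound in (i) by induction. Each $X_t$ has a conditional density given the past, so $Z_t$ has a density.

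The quotient $\Delta_t$ in (iii) is dominated by the stationary $L^2$ solution of $S_t=1+\sum_iL_i(\varepsilon_t)S_{t-i}$. Almost surely, $T$ and $V$ are $C^1$ near $Z_{t-1}$. So $\Delta_t$ satisfies (2) up to an error that tends to $0$ almost surely, and in $L^2$ by domination. Stationarity gives $(1-\rho)\|\Delta_t-\dot X_t\|_2\to0$. In case (b) we may take the $L_i$ constant, so in cases (a) and (b) we have $S_t\le1/(1-\rho)$. ∎

It follows that the difference quotients of the moment generating functions below converge locally uniformly, and that
$$\dot M(\zeta)=E\big[\langle\zeta,\dot{\mathbf X}\rangle e^{\langle\zeta,\mathbf X\rangle}\big].$$

We use three classical facts about functions holomorphic near a closed sector or half-plane (Levin, 1996).

- In a sector of opening less than $\pi/2$, a function that is $O(e^{C|z|^2})$ is bounded by its supremum on the sides (Phragmén–Lindelöf).
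- A bounded function in a half-plane is bounded by its supremum on the boundary.
- A bounded function $F\not\equiv0$ in the right half-plane satisfies $\int\log^-|F(iy)|(1+y^2)^{-1}dy<\infty$.

The next lemma is a form of the division estimate of Hörmander (1962).

**Lemma 2.** *Let $F$, $N$ and $F/N$ be entire on $\mathbb C^d$. Suppose that $|F|,|N|\le e^A$ on the closed ball of centre $w$ and radius $2\ell$, and that $|N(w)|\ge e^{-A}$. Then $|F/N|\le e^{9A}$ on the ball of centre $w$ and radius $\ell$.*

**Proof.** Consider the circle of radius $2\ell$ about $w$ in any complex line through $w$. On it, the mean of $\log|N|$ is at least $-A$. So the mean of $\log^-|N|$ is at most $2A$, and that of $\log^+|F/N|$ is at most $3A$. The Poisson kernel is at most $3$ at points within half the radius. ∎

**Lemma 3.** *Let $H$ be entire on $\mathbb C$, with $|H(x)|\le C(1+|x|)$ for real $x$. Suppose that for every $\theta>0$ there is $C_\theta$ such that*
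$$\log|H(x+iy)|\le C_\theta(1+x^2)+\theta|y|.$$
*Then $H$ is affine.*

**Proof.** Put $F(z)=H(z)e^{i\theta z}/(z+i)$. On the real axis $|F|\le C'$, with $C'$ independent of $\theta$. For $s>0$, consider $F(z)e^{isz^2}$ in the first quadrant, where $|e^{isz^2}|=e^{-2sxy}$. It is bounded by $e^{C_\theta}$ on the sector $0\le x\le2sy/C_\theta$. The rest of the quadrant has opening less than $\pi/2$, so there it is bounded by $\max(C',e^{C_\theta})$.

Let $s\to0$, and argue likewise in the second quadrant with $e^{-isz^2}$. Then $F$ is bounded in the upper half-plane, hence bounded by $C'$. Letting $\theta\to0$ gives $|H(z)|\le C'|z+i|$ there. The lower half-plane is symmetric, and Liouville's theorem ends the proof. ∎

**Lemma 4.** *Let $U,W$ be bounded real random variables. If $H(z)=E[Ue^{zW}]/E[e^{zW}]$ is entire, then $H$ is constant and $E[U\mid W]=EU$.*

**Proof.** The numerator and the denominator $N$ are $O(e^{C|\operatorname{Re}z|})$. The third classical fact, applied to $N(z)e^{-Cz}$, shows that $\log^-|N(iy)|/(1+y^2)$ is integrable.

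Fix $\theta\in(0,1)$. For large $|y|$ there is therefore a $y'$ with $|y'-y|\le\theta|y|$ and $|N(iy')|\ge e^{-\theta|y|}$. Otherwise that interval would contribute at least $c\theta^2$ to the tail of the integral. Lemma 2 with $w=iy'$ and $\ell=|x|+\theta|y|$ gives
$$\log|H(x+iy)|\le C|x|+C\theta|y|+C_\theta.$$
For bounded $|y|$ the same bound follows with $w=0$. By Lemma 3, $H$ is affine. It is bounded on $\mathbb R$, so it is constant. Uniqueness of Fourier transforms gives the last claim. ∎

### 5.2 Proof of Theorem 1

If the model is neutral, the constant $\kappa=1/(1-\varrho)$ solves (2). Then
$$R(\zeta)=\kappa\langle\zeta,\mathbf 1\rangle,\tag{3}$$
and there is no moving zero.

Conversely, suppose that there is no moving zero, so that $R$ is entire. Steps 1 to 4 establish (3) for some constant $\kappa$. Step 5 deduces neutrality.

**Step 1: case (a).** For real $a$, apply Lemma 4 to $W=\langle a,\mathbf X\rangle$ and $U=\langle a,\dot{\mathbf X}\rangle$. The corresponding function $H(z)=R(za)/z$ is entire because $R(0)=0$. Hence $R(a)=EU=\langle a,\mathbf 1\rangle E\dot X_0$, which is (3).

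**Step 2: a reduction for the other cases.** Write $\zeta=(\lambda,\xi)\in\mathbb C\times\mathbb C^p$. It suffices to find one gradient $\phi=\nabla T(z^*)$ such that
$$R(\lambda,\xi)=\lambda+R(0,\xi+\lambda\phi)\quad\text{for real }\lambda,\xi.\tag{4}$$
Indeed, stationarity gives $R(0,\xi)=R(\xi,0)$. So (4) yields
$$R(0,\xi)=\xi_1+R(0,A\xi),\qquad(A\xi)_i=\xi_{i+1}+\xi_1\phi_i,\quad\xi_{p+1}=0.$$
With $\kappa=1/(1-\sum_i\phi_i)$, the function $R(0,\xi)-\kappa\langle\xi,\mathbf 1\rangle$ is therefore invariant under $A$. Since $A$ is a companion matrix with $|\phi|_1<1$, we have $A^j\to0$, and the function vanishes. Substituting in (4) gives (3).

**Step 3: case (b).** Put $S=(T(Z),Z)$ and $N(\zeta)=Ee^{\langle\zeta,S\rangle}$. The noise $\varepsilon_1$ factors out of $M$, so $Q=\dot N/N=R-\lambda$ is entire. By Lemma 1,
$$|N(\zeta)|+|\dot N(\zeta)|\le C(1+|\zeta|)e^{C|\operatorname{Re}\zeta|^2},\qquad|Q(\zeta)|\le C|\zeta|\ \text{ for real }\zeta.\tag{5}$$

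Call $z^*$ *regular* if $T$ is $C^2$ near it and it is a Lebesgue point of $\nu$ with $\nu(z^*)>0$. Since $f>0$, Lebesgue-almost every point is regular. Fix one, and let $a=(1,-\nabla T(z^*))$ be the normal to the graph of $T$ there. Put
$$b(z)=T(z)-T(z^*)-\langle\nabla T(z^*),z-z^*\rangle,\tag{6}$$
and let $b_2$ be the quadratic form in the Taylor expansion of $b$ at $z^*$.

*A lower bound for $N$ near $i\mathbb Ra$.* After diagonalizing $b_2$, the Fourier transform of $e^{ib_2}$ is a tensor product of nowhere vanishing functions and Dirac masses at $0$. Its support therefore contains $0$. So, given $\theta>0$, there is a function $\chi(u)=\int e^{i\langle\omega,u\rangle}\psi(\omega)d\omega$, with $\psi$ smooth and supported in $|\omega|\le\theta$, such that $\int\chi e^{ib_2}\ne0$. As $y\to+\infty$,
$$y^{p/2}E\big[\chi(\sqrt y(Z-z^*))e^{iyb(Z)}\big]=\int\chi(u)e^{iyb(z^*+u/\sqrt y)}\nu(z^*+u/\sqrt y)\,du\to\nu(z^*)\int\chi e^{ib_2},$$
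because $\chi$ decays rapidly and $z^*$ is a Lebesgue point.

Insert the Fourier representation of $\chi$ on the left, and use conjugation for negative $y$. For all large $|y|$ we obtain an $\omega\in\mathbb R^p$ with $|\omega|\le\theta\sqrt{|y|}$ and
$$|N(w)|\ge c_\theta|y|^{-p/2},\qquad w=iya+i(0,\omega).$$

*$Q$ is affine along each normal.* Fix a real $\zeta$. Apply Lemma 2 at $w$ with $\ell=|\zeta|+|x||a|+\theta\sqrt{|y|}$, or at $0$ when $|y|$ is bounded. By (5),
$$\log|Q(\zeta+(x+iy)a)|\le C\big(x^2+\theta^2|y|+\log(2+|y|)\big)+C_{\theta,\zeta},$$
with $C$ independent of $\theta$. By Lemma 3, $Q$ is affine along every real line with direction $a$.

*The slopes vanish.* Let $\mathcal E$ be the real span of the normals at regular points, and $\Pi$ the orthogonal projection onto it. Choosing a basis of normals shows that $Q$ is a polynomial on $\zeta+\mathcal E$. By (5) it is affine there, so $Q(\zeta+e)=Q(\zeta)+\langle v,e\rangle$ for some $v\in\mathcal E$. This says that
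$$E\Big[e^{\langle\zeta,S\rangle}\big\{(\langle\zeta,\dot S\rangle-Q(\zeta))u(S)+\langle\nabla u(S),\dot S-v\rangle\big\}\Big]=0\tag{7}$$
for $u=e^{\langle e,\cdot\rangle}$ with $e\in\mathcal E$, and hence with $e\in i\mathcal E$.

Fourier inversion extends (7) to $u=\chi\circ\Pi$ with $\chi\in C_c^\infty(\mathcal E)$. Mollification extends it to compactly supported Lipschitz $\chi$, provided that $u$ is almost surely $C^1$ near $S$.

The Lipschitz function $g(x,z)=x-T(z)$ has its gradient in $\mathcal E$ almost everywhere. So $g$ and $\nabla g$ depend only on the projection $\Pi$. Moreover $g(S)=0$ and $\langle\nabla g(S),\dot S\rangle=0$. Taking $u=g\cdot(\chi\circ\Pi)$ in (7) gives
$$E\big[e^{\langle\zeta,S\rangle}\chi(\Pi S)\langle\nabla g(S),v\rangle\big]=0\quad\text{for all }\chi\in C_c^\infty(\mathcal E).$$
Hence $v$ is orthogonal to almost every normal, and by continuity to all normals at regular points. Since $v\in\mathcal E$, we get $v=0$. So $Q$ is constant along $a$, which is (4).

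**Step 4: case (c).** We first show that
$$|R(\zeta)|\le C(1+|\zeta|)^3\quad\text{for real }\zeta.\tag{8}$$
Split $\dot{\mathbf X}$ into the responses to the intercepts at times $t\le-L$ and at times $-L<t\le1$. By (2), the first part has $L^2$ norm at most $Cr^L$. It contributes at most $r^Le^{C(1+|\zeta|^2)}$ to $\dot M(\zeta)$. Differentiating the Gaussian transition densities shows that the second part contributes
$$E\Big[e^{\langle\zeta,\mathbf X\rangle}\sum_{-L<t\le1}\frac{\varepsilon_t}{V(Z_{t-1})}\Big].$$
Jensen's inequality gives $M(\zeta)\ge e^{-C|\zeta|}$. Splitting at $|\varepsilon_t|=C(1+|\zeta|)$ and using the Cauchy–Schwarz inequality then gives $E[|\varepsilon_t|e^{\langle\zeta,\mathbf X\rangle}]\le C(1+|\zeta|)M(\zeta)$. Taking $L$ to be a large multiple of $1+|\zeta|^2$ proves (8).

Let $z^*$ be the minimizer of $V$. Define $b$ by (6) and put $w=(V^2-V(z^*)^2)/2$. For real $\xi$, integrating out $\varepsilon_1$ gives
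$$H(\lambda):=R(\lambda,\xi-\lambda\nabla T(z^*))-\lambda=\frac{\partial_\gamma Eg_\lambda(Z^\gamma)|_{\gamma=\gamma^*}}{Eg_\lambda(Z)},\qquad g_\lambda=e^{\lambda b+\lambda^2w+\langle\xi,\cdot\rangle}.$$
The function $H$ is entire, and it is $O(e^{C|\lambda|^2})$ by Lemma 2. We claim that it is bounded on a double sector $|\operatorname{Re}\lambda|\le\theta|\operatorname{Im}\lambda|$.

Take a smooth cutoff $\chi$ equal to $1$ near $z^*$, on whose support $T$ and $V$ are $C^2$. On the support of $1-\chi$ we have $w\ge c$. So $(1-\chi)g_\lambda$ and its gradient, evaluated at $Z$, have $L^2$ norms at most
$$C(1+|\lambda|^2)\exp\{C(\operatorname{Re}\lambda)^2-c(\operatorname{Im}\lambda)^2\}.$$
For small $\theta$, their contributions to the numerator and the denominator of $H$ are exponentially small.

On the support of $\chi$, we have $|g_\lambda(z)|\le Ce^{-c|\lambda|^2|z-z^*|^2}$ for large $\lambda$ in the sector. The density of $Z_0^\gamma$ given $Z_{-p}^\gamma$ is a product of Gaussian densities. It is bounded, continuous, and uniformly Lipschitz in $(\gamma,Z^\gamma_{-p})$. Hence $\nu$ is continuous and positive, and the density of $Z^\gamma$ is Lipschitz in $\gamma$ for the supremum norm. The numerator of $H$ is therefore $O(|\lambda|^{-p})$.

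Let $w_2$ be the quadratic form in the Taylor expansion of $w$ at $z^*$, which is positive definite. The substitution $z=z^*+u/|\lambda|$ gives, uniformly in the sector,
$$|\lambda|^pEg_\lambda(Z)=\nu(z^*)e^{\langle\xi,z^*\rangle}\int e^{(\lambda/|\lambda|)^2w_2(u)}du+o(1).$$
This Gaussian integral has constant nonzero modulus, which proves the claim.

Four sectors of opening less than $\pi/2$ lie between the double sector and the real axis. By (8) and the Phragmén–Lindelöf theorem applied to $H(\lambda)/(\lambda\pm i)^3$, the function $H$ is $O(|\lambda|^3)$ on them. So $H$ is a polynomial. Being bounded on $i\mathbb R$, it is constant, which is (4).

**Step 5: (3) implies neutrality.** Identity (3) says that
$$E\langle\nabla u(\mathbf X),\dot{\mathbf X}-\kappa\mathbf 1\rangle=0$$
for all exponentials $u$. By Fourier inversion, mollification and truncation, it also holds for $u(x,z)=F(e(x,z))\chi(z)$, where $F$ is a polynomial, $\chi\in C_c^\infty(\mathbb R^p)$ and $e(x,z)=(x-T(z)-\gamma^*)/V(z)$.

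We have $e(\mathbf X)=\varepsilon_1$. By (2) and direct differentiation,
$$\langle\nabla e(\mathbf X),\dot{\mathbf X}\rangle=\frac1{V(Z)},\qquad\partial_{\mathbf 1}e(\mathbf X)=\frac{1-\partial_{\mathbf 1}T(Z)-\varepsilon_1\partial_{\mathbf 1}V(Z)}{V(Z)}.$$
If $EF(\varepsilon_1)=0$, the term containing $\nabla\chi$ vanishes by independence. This leaves
$$E\Big[\frac{\chi(Z)F'(\varepsilon_1)}{V(Z)}\big\{1-\kappa\big(1-\partial_{\mathbf 1}T(Z)-\varepsilon_1\partial_{\mathbf 1}V(Z)\big)\big\}\Big]=0.$$
The choice $F(e)=e$ gives $\kappa(1-\partial_{\mathbf 1}T(Z))=1$ almost surely. In particular $\kappa\ne0$. The choice $F(e)=e^2-1$ then gives $\partial_{\mathbf 1}V(Z)=0$ almost surely. ∎

### 5.3 Proof of Theorem 2

Let $\Lambda_\gamma$ be the moment generating function of $W_t$ when the intercept is constantly $\gamma$ and there is no trend.

**Lemma 5.** *Let $\eta<\eta_*$. For every large $K$, there are $c_0>0$ and a neighbourhood $\mathcal U$ of $\gamma^*$ such that, for all $\gamma,\gamma'\in\mathcal U$ and $G_1,\dots,G_4\in\mathcal G$,*
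$$\|\Lambda_\gamma\widehat G_1\widehat G_2-\Lambda_{\gamma'}\widehat G_3\widehat G_4\|\ge c_0|\gamma-\gamma'|.$$

**Proof.** Take a moving zero $\zeta^*$ with $\eta|\operatorname{Im}\zeta^*|_1<\pi/2$. Choose a small vector $v$ such that $M(\zeta^*+zv)\ne0$ for $|z|=1$. The same then holds for base points $\zeta'$ near $\zeta^*$.

For some such $\zeta'$, the function $z\mapsto R(\zeta'+zv)$ has a pole in $|z|<1$. Otherwise $(2\pi i)^{-1}\oint R(\zeta'+zv)\,dz/z$ would extend $R$ holomorphically near $\zeta^*$. So there is a polynomial $P$ with
$$\oint_{|z|=1}P(z)R(\zeta'+zv)\,dz\ne0.$$
We may assume that $\eta|\operatorname{Im}\zeta|_1\le\theta<\pi/2$ on the disc $\{\zeta'+zv:|z|\le1\}$. Pad its points with zeros to view them in $\mathbb C^K$. For large $K$ they lie in the set that defines $\|\cdot\|$. On the disc,
$$\operatorname{Re}\widehat G(\zeta)\ge e^{-\eta|\zeta|_1}\cos\theta\ge c\quad\text{for every }G\in\mathcal G.\tag{9}$$

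As $K\to\infty$, the averages of $K$ consecutive values of $X$ and of $\dot X$ converge in $L^2$, by the ergodic theorem. The former are uniformly sub-Gaussian. So, uniformly on the boundary circle,
$$\Lambda_{\gamma^*}(\zeta)\to M(\zeta)e^{-\langle\zeta,\mathbf 1\rangle EX_0},\qquad\frac{\dot\Lambda(\zeta)}{\Lambda_{\gamma^*}(\zeta)}\to R(\zeta)-\langle\zeta,\mathbf 1\rangle E\dot X_0.$$
For large $K$, the function $\Lambda_{\gamma^*}$ therefore has no zero on the circle, and $\oint P\dot\Lambda/\Lambda_{\gamma^*}\,dz\ne0$. Fix such a $K$.

If the lemma failed, its left side would be $o(|\gamma-\gamma'|)$ along a sequence of choices with $\gamma\neq\gamma'$ tending to $\gamma^*$. By (9), $\psi=\widehat G_3\widehat G_4/(\widehat G_1\widehat G_2)$ is holomorphic on the disc. On the circle,
$$\frac{\psi-1}{\gamma-\gamma'}=\frac{\Lambda_\gamma/\Lambda_{\gamma'}-1}{\gamma-\gamma'}+o(1)\to\frac{\dot\Lambda}{\Lambda_{\gamma^*}}$$
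uniformly. But $\oint P(\psi-1)\,dz=0$ by Cauchy's theorem, a contradiction. ∎

*The stochastic error.* Put $F_t(\zeta)=e^{\langle\zeta,W_t\rangle}-Ee^{\langle\zeta,W_t\rangle}$. For $\max_i|\zeta_i|\le2K$, each moment of $F_t(\zeta)$ is uniformly bounded. By Lemma 1(ii) and the Cauchy–Schwarz inequality, resampling $\varepsilon_{t-j}$ changes $F_t(\zeta)$ by $O(r^j)$ in $L^1$. By interpolation, the change is geometrically small in $L^q$.

Following Wu (2007), let $\mathcal F_t=\sigma(\varepsilon_s,s\le t)$ and write
$$F_t=\sum_{j\ge0}\big\{E[F_t\mid\mathcal F_{t-j}]-E[F_t\mid\mathcal F_{t-j-1}]\big\}.$$
For fixed $j$, the terms are martingale differences in $t$, with $L^q$ norms geometrically small in $j$. By the inequalities of Doob and Burkholder, the maximal partial sum of $F_t(\zeta)$ over $\ell$ consecutive indices has $L^q$ norm at most $C\sqrt\ell$. Cauchy's formula on the torus $|\zeta_i|=2K$ and Minkowski's inequality give the same bound for the norm $\|\cdot\|$ of the partial sums.

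Let $G_I\in\mathcal G$ be the empirical law of the centred windows of $m$ ending in $I^\circ$. If the intercept equals $\gamma$ on $I$, then Lemma 1(ii) gives $\|EM_I-\Lambda_\gamma\widehat G_I\|\le C/|I|$. Therefore
$$\|M_I-\Lambda_\gamma\widehat G_I\|\le e(I):=\frac2{|I|}\Big\|\sum_{t\in I^\circ}F_t\Big\|+\frac C{|I|}.$$
For any $\ell\ge2K$ and any interval $A$ of length at most $12\ell$,
$$E\max_{I\subset A,\ |I|=\ell}e(I)^q\le C\ell^{-q/2}.\tag{10}$$
These constants depend only on $p,\rho,B,q,K,\eta$.

Put $C_0=e^{\eta K^2}$, which bounds $\|\widehat G\|$ on $\mathcal G$. Suppose that the intercept is $\gamma$ on $I=[t-\ell,t)$ and $\gamma'$ on $J=[t,t+\ell)$. The choice $G=G_J$, $G'=G_I$ gives
$$D_\ell(t)\le C_0\{e(I)+e(J)\}\quad\text{if }\gamma=\gamma'.\tag{11}$$
Lemma 5 gives
$$D_\ell(t)\ge c_0|\gamma-\gamma'|-C_0\{e(I)+e(J)\}\quad\text{if }\gamma,\gamma'\in\mathcal U.\tag{12}$$

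*Parts (i) and (ii).* Let $\Omega$ be the event that $2C_0e(I)\le\vartheta/\sqrt h$ for all intervals $I$ of length $h$. Each such interval lies in one of at most $n/h$ blocks of length at most $2h$. So (10) and Markov's inequality give the bound on $P(\Omega^c)$. Part (i) follows from (11). Part (ii) follows from (12) with any $C_2>2/c_0$.

*Part (iii).* On $\Omega$, flagged indices near the same change-point are less than $2h$ apart, and those near different change-points are more than $2h$ apart. Hence $\widehat k=k$ and $|u_0-t_j|<h_0$.

Suppose that $|u_i-t_j|<h_i$. Then $t_j$ is a candidate at the next step. All windows used at that step lie in $A_i=[t_j-3h_i,t_j+3h_i)$, which contains no other change-point. Bound (12) applies at $t_j$, and (11) applies at every candidate with $|t-t_j|\ge h_{i+1}$. So $|u_{i+1}-t_j|<h_{i+1}$, unless
$$4C_0\max_{I\subset A_i,\ |I|=h_{i+1}}e(I)\ge c_0|\delta_j|.$$
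By (10), this event has probability at most $C(\delta_j^2h_{i+1})^{-q/2}$.

Shrinking $\mathcal U$ and enlarging $C_2$, we may assume that $|\delta_j|\le1$ and $x\ge16K$. Let $i$ be the first index with $4h_i\le x/\delta_j^2$. It exists because the last bandwidth is below $4K$. If $i\ge1$, then $h_i>x/(8\delta_j^2)$, so the failure probabilities up to step $i$ sum to at most $Cx^{-q/2}$. The later steps move the estimate by at most $\sum_{l\ge i}h_l\le3h_i$. If there is no failure up to step $i$, then $|\widehat t_j-t_j|\le4h_i\le x/\delta_j^2$. ∎

### 5.4 Proof of Theorem 3

By scaling, take $V=1$. Write $X_0=A+\varepsilon_0$ with $A=T(Z_{-1})+\gamma^*$. By (2), $(A,\dot X_0)$ is independent of $\varepsilon_0$. Iterating (2) from zero gives
$$0<1-\frac{\rho^-}{1-\rho^+}\le\dot X_0\le\frac1{1-\rho^+}.\tag{13}$$

Let $b$ be plus or minus the difference between $g$ and its asymptote at $+\infty$. If the two asymptotes are parallel, then $b$ is bounded, and we choose the sign so that $\sup b>0$. Otherwise we choose it so that $b(x)\sim c|x|$ as $x\to-\infty$.

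Suppose that $\eta_*<\infty$. Then $R$ is holomorphic on a tube $|\operatorname{Im}\zeta|_1<\tau$. For real $\lambda$, the variable $\lambda b(X_{1-d})$ is a real affine function of $(T(Z_0),Z_0)$. As in Step 3, and by stationarity, the function
$$Q(\lambda,\xi)=\frac{\partial_\gamma Ee^{\lambda b(X_0^\gamma)+\xi X_0^\gamma}|_{\gamma=\gamma^*}}{Ee^{\lambda b(X_0)+\xi X_0}}=\frac{E[\dot X_0\varepsilon_0e^{\lambda b(X_0)+\xi X_0}]}{Ee^{\lambda b(X_0)+\xi X_0}}$$
is therefore holomorphic in $|\operatorname{Im}\xi|<\tau$ for every real $\lambda$. The second equality is Gaussian integration by parts in $\varepsilon_0$.

**Step 1: two competing phases.** For large integers $l$, tilt $P$ by the weight $e^{lX_0+\lambda b(X_0)}$. The density of $X_0$ is at least $e^{-x^2/2-C(1+|x|)}$. So for $\lambda=0$, the tilted probability of $\{X_0>l/4\}$ exceeds $1/2$. It tends to $0$ as $\lambda\to\infty$, since $b(+\infty)=0<\sup b$. Choose $\lambda_l>0$ for which it equals $1/2$. Denote the tilted law by $P_l$ and its normalizing constant by $\mathcal Z_l$.

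The half of the mass on $\{X_0>l/4\}$ gives $\mathcal Z_l\le e^{Cl^2+o(\lambda_l)}$. A fixed interval on which $b\ge c$ gives $\mathcal Z_l\ge e^{c\lambda_l-Cl}$. Hence $\lambda_l=O(l^2)$. If $b$ is unbounded, the interval $[-l-1,-l]$ gives $\mathcal Z_l\ge e^{cl\lambda_l-Cl^2}$, so $\lambda_l=O(l)$. In both cases, for every $\theta>0$,
$$\lambda_lb(x)\le Cl^2+Cl|x|,\qquad\sup_{x\ge\theta l}\lambda_l|b(x)|=o(l^2).$$
The interval $[l,l+1]$ now gives $\mathcal Z_l\ge e^{l^2/2-o(l^2)}$. Therefore $P_l(\theta l<X_0\le l/4)\to0$.

Put $\mathsf W_l=X_0/l$ and $\mathsf U_l=\dot X_0\varepsilon_0/l$. By the Cauchy–Schwarz inequality,
$$P_l(|\mathsf U_l|+|\mathsf W_l|>u)\le e^{Cl^2-cl^2u^2}.$$
Along a subsequence, $(\mathsf U_l,\mathsf W_l)$ thus converges in law to a bounded pair $(\mathsf U,\mathsf W)$, with
$$P(\mathsf W\le0)=P(\mathsf W\ge1/4)=1/2.$$

The functions
$$\frac{Q(\lambda_l,l+z/l)}l=\frac{E_l[\mathsf U_le^{z\mathsf W_l}]}{E_l[e^{z\mathsf W_l}]}$$
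are holomorphic for $|z|<\tau l$. Their numerators and denominators converge locally uniformly. The ratios converge uniformly on each circle that avoids the zeros of $Ee^{z\mathsf W}$, and hence inside it by the maximum principle. So $E[\mathsf Ue^{z\mathsf W}]/E[e^{z\mathsf W}]$ is entire. By Lemma 4, $E[\mathsf U\mid\mathsf W]$ is constant.

**Step 2: $\mathsf U$ has the sign of $\mathsf W$.** The tilt does not affect conditional laws given $X_0$. Given $X_0=x$, the law of $A$ has density proportional to $e^{-(x-A)^2/2}$ with respect to its unconditional law. Jensen's inequality gives $Ee^{-(x-A)^2/2}\ge e^{-x^2-EA^2}$, so for $u\ge0$,
$$P(|\varepsilon_0|>2|x|+u\mid X_0=x)\le Ce^{-u^2/2}.$$
With (13), this yields $|\mathsf U|\le C|\mathsf W|$.

By contraction, $A$ is a Lipschitz function of $(\varepsilon_{-1},\varepsilon_{-2},\dots)$ for the $\ell^2$ distance, with some constant $L$. The Gaussian isoperimetric inequality (Borell, 1975) states that if $P(A>u)=1-\Phi(t)$, then $P(A>u+s)\le1-\Phi(t+s/L)$ for $s\ge0$. Here $\Phi$ is the standard normal distribution function. For $u$ above a median $\mu$ of $A$, it also gives $t\ge(u-\mu)/L$. Hence
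$$P(A>u+s)\le P(A>u)e^{-s(u-\mu)/L^2}.$$
Take $0<\theta<\min\{1/8,1/(4L^2)\}$, $u=(1-2\theta)x$ and $s=\theta x$. On $\{u<A\le u+s\}$, the weight $e^{-(x-A)^2/2}$ is at least $e^{-2\theta^2x^2}$. So, as $x\to+\infty$,
$$P(\varepsilon_0<\theta x\mid X_0=x)\le2e^{2\theta^2x^2-\theta x^2/(2L^2)}\to0.$$
The symmetric statement holds as $x\to-\infty$. With (13), this gives $\mathsf U\mathsf W\ge c\mathsf W^2$.

Thus $E[\mathsf U\mid\mathsf W]$ is positive on $\{\mathsf W>0\}$ and nonpositive on $\{\mathsf W\le0\}$. Both events have probability $1/2$, which contradicts Step 1. ∎

### 5.5 Proof of Theorem 4

Consider two laws that agree on $(Y_t)_{t\le0}$ and have transition densities $p_t$ and $p'_t$ afterwards. Put $d_t^2=\int(\sqrt{p_t}-\sqrt{p'_t})^2$ and $\ell_t=\sqrt{p'_t/p_t}(Y_t)$. Under the first law, $\ell_t-1$ has conditional mean $-d_t^2/2$ and conditional second moment at most $d_t^2$.

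If $\sum_{t\le n}Ed_t^2\to0$, then $\sum(\ell_t-1)$ and $\sum(\ell_t-1)^2$ tend to $0$ in probability. So $\prod\ell_t^2\to1$ in probability, and the total variation distance tends to $0$.

By $(A_4)$, the square root of a density in the location-scale family of $f$ has derivatives in location and scale that are bounded in $L^2$, as long as the scale is at least $\inf V$. So $d_t^2$ is at most a constant times the sum of the squared differences of the conditional locations and scales. This proves (ii).

For (i), extend $\beta$ by zero and mollify it at scale $1/\log n$ with a compactly supported kernel. Multiply the result by $-1/\{(1-\varrho)\sqrt n\}$ to obtain $g_n$. Every derivative of $g_n$ tends uniformly to $0$. Put $m_t=0$ for $t\le0$.

For all but $o(n)$ indices $t\in[1,n]$, we have $m_t=\dots=m_{t-p}=-s$, where $s=\beta(t/n)/\{(1-\varrho)\sqrt n\}$. Given that the last $p$ observations equal $z$, the conditional location and scale then differ from those under $P_{\gamma^*,0}$ by
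$$T(z+s\mathbf 1)-T(z)-\varrho s\qquad\text{and}\qquad V(z+s\mathbf 1)-V(z).$$
By neutrality and dominated convergence, their mean squares under $\nu$ are $o(1/n)$, uniformly in $t$. Each of the remaining $o(n)$ indices contributes $O(1/n)$, since $T$ and $V$ are Lipschitz. Hence $\sum_tEd_t^2\to0$. ∎

## References

Borell, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* 30, 207–216.

Dette, H., Wu, W. and Zhou, Z. (2015). Change point analysis of second order characteristics in non-stationary time series. arXiv:1503.08610.

Eichinger, B. and Kirch, C. (2018). A MOSUM procedure for the estimation of multiple random change points. *Bernoulli* 24, 526–564.

Hörmander, L. (1962). On the range of convolution operators. *Ann. of Math.* 76, 148–170.

Jin, J., Mackey, L. and Syrgkanis, V. (2025). It's hard to be normal: the impact of noise on structure-agnostic estimation. arXiv:2507.02275.

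Lane, R. G. and Bates, R. H. T. (1987). Automatic multidimensional deconvolution. *J. Opt. Soc. Amer. A* 4, 180–188.

Levin, B. Ya. (1996). *Lectures on Entire Functions.* American Mathematical Society.

Mies, F. (2023). Functional estimation and change detection for nonstationary time series. *J. Amer. Statist. Assoc.* 118. arXiv:2212.00447.

Müller, H.-G. (1992). Change-points in nonparametric regression analysis. *Ann. Statist.* 20, 737–761.

Ngatchou-Wandji, J. and Ltaifa, M. (2021). On detecting weak changes in the mean of CHARN models. arXiv:2101.08597.

Page, E. S. (1954). Continuous inspection schemes. *Biometrika* 41, 100–115.

Romano, G., Rigaill, G., Runge, V. and Fearnhead, P. (2022). Detecting abrupt changes in the presence of local fluctuations and autocorrelated noise. *J. Amer. Statist. Assoc.* 117, 2147–2162.

Salman, Y., Ngatchou-Wandji, J. and Khraibani, Z. (2024). Testing a class of piece-wise CHARN models with application to change-point study. *Mathematics* 12, 2092.

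Scheffer, M. et al. (2009). Early-warning signals for critical transitions. *Nature* 461, 53–59.

Verzelen, N., Fromont, M., Lerasle, M. and Reynaud-Bouret, P. (2023). Optimal change-point detection and localization. *Ann. Statist.* 51. arXiv:2010.11470.

Wang, L., Brown, L. D., Cai, T. T. and Levine, M. (2008). Effect of mean on variance function estimation in nonparametric regression. *Ann. Statist.* 36, 646–664.

Wu, W. and Zhou, Z. (2019). Multiscale jump testing and estimation under complex temporal dynamics. arXiv:1909.06307.

Wu, W. B. (2007). Strong invariance principles for dependent random variables. *Ann. Probab.* 35, 2294–2320.

Xiao, W., Fang, Y., Chen, H., Jia, S., Calhoun, V. D. and Bi, Y. (2026). Identifiable but hard to estimate: rotation in equally spaced overcomplete ICA. arXiv:2611.11852.

Xu, G., Liu, H., Tong, L. and Kailath, T. (1995). A least-squares approach to blind channel identification. *IEEE Trans. Signal Process.* 43, 2982–2993.

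Yang, C. N. and Lee, T. D. (1952). Statistical theory of equations of state and phase transitions. I. *Phys. Rev.* 87, 404–409.
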